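# One Map for All Convex Costs: Monge Solutions of Minimax Optimal Transport from an Absolutely Continuous Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax optimal transport (OT) looks for one transport plan that is good for a whole set of costs. The worst cost in the set is often degenerate, so the classical theory does not say whether this plan can be deterministic. We prove that if the source measure on $\mathbb R^d$ is absolutely continuous, then every plan is dominated by a single transport map, simultaneously for all nonnegative lower semicontinuous convex functions of the displacement. The same map dominates the plan for a larger cone of continuous costs, which contains a nonnegative $C^2$ cost exactly when its mixed Hessian has a nonpositive quadratic form. Hence minimax OT over any set of such costs has a Monge solution. We show that no further $C^2$ cost can be added to the cone. For convex costs, we extend the result to separable Banach spaces, assuming that the displacement is integrable and that both marginals are absolutely continuous with respect to one log-concave measure. Under these assumptions, this solves the Monge problem for the uniform norm on Wiener space.

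## 1. Introduction

Many applications of OT need a map that sends each source point to one target point. Color transfer and domain adaptation are typical examples. For the squared Euclidean cost and an absolutely continuous source, Brenier (1991) showed that the optimal plan is such a map. In practice the cost is seldom known, and minimax OT replaces it by the worst element of a set (Alvarez-Melis et al., 2018; Paty & Cuturi, 2019; Dhouib et al., 2020). Does this protection force us to split mass?

Applying an existence theorem to the worst cost does not answer the question. Dhouib et al. (2020) observe that the worst Mahalanobis matrix tends to have low rank. Such a cost has many optimal plans, and a map chosen among them can be poor for the other costs. Degeneracy is already difficult for one cost: the existence of optimal maps for arbitrary norms was established only by Champion & De Pascale (2011).

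In this paper, we show that splitting mass is unnecessary for a large class of costs. Our contributions are the following.

First, for an absolutely continuous source on $\mathbb R^d$ and any target, we prove that every plan can be replaced by a map that does at least as well for all *uncrossing* costs at once (Theorem 1). These are the nonnegative continuous costs that do not increase when two colliding particles exchange destinations. They include all finite convex costs and some costs based on nonlinear features. No twist, differentiability or moment condition is needed. Minimax OT over any set of these costs, or of their increasing limits, therefore has a Monge solution.

Second, we prove that the class is maximal among $C^2$ costs. Any other nonnegative $C^2$ cost, together with one convex cost, can force mass to split (Theorem 2).

Finally, we treat convex costs on separable Banach spaces, when the displacement is integrable and both marginals have densities with respect to a log-concave measure (Theorem 3). The map is then almost everywhere injective and satisfies McCann's entropy inequality.

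Section 2 fixes the notation and discusses earlier work. Section 3 contains the results and their proofs. Section 4 gives examples showing the role of the assumptions.

## 2. Preliminary Knowledge

**Optimal transport** The space $E$ is $\mathbb R^d$ or a separable Banach space. All measures are Borel, and $\mathcal L$ is Lebesgue measure. The set $\Pi=\Pi(\mu,\nu)$ of couplings of two probability measures is convex and weakly compact. For a lower semicontinuous (lsc) cost $c\ge0$, the function $\gamma\mapsto\int c\,d\gamma$ is weakly lsc.

A plan is *induced by a map* if it equals $(\mathrm{id},T)_\#\mu$ for a Borel map $T$. Equivalently, the conditional laws $\gamma_x$ of $y$ given $x$ are almost all Dirac masses. The average of two different plans in $\Pi$ that are induced by maps is not induced by a map. So a convex set of plans that are all induced by maps has at most one element.

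For a finite measure $\pi$ on $E\times E$ and $t\in[0,1]$, we write $\pi_t$ for its image under $(x,y)\mapsto(1-t)x+ty$. Thus $\pi_0$ and $\pi_1$ are its marginals.

**Minimax OT** For a nonempty set $\mathcal C$ of nonnegative lsc costs, the robust Kantorovich problem of Dhouib et al. (2020) is

$$\mathrm{RKP}(\Pi,\mathcal C)=\min_{\gamma\in\Pi}\ \sup_{c\in\mathcal C}\int c\,d\gamma . \tag{1}$$

The minimum is attained by compactness. Let $\mathbf V_\gamma=\int(y-x)(y-x)^Td\gamma$. For Mahalanobis costs whose matrices range over the positive semidefinite part of the unit Schatten $p$-ball, they show that (1) equals $\min_\gamma\|\mathbf V_\gamma\|_q$, where $1/p+1/q=1$. The subspace robust Wasserstein distance of Paty & Cuturi (2019) minimizes the sum of the $k$ largest eigenvalues of $\mathbf V_\gamma$. Peyré (2026) studies such spectral distances and obtains a conditional Brenier theorem for them.

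**Maps for one cost** Gangbo & McCann (1996) treated strictly convex costs. For norms, the program of Sudakov (1979) was pursued by Evans & Gangbo (1999), Trudinger & Wang (2001), Caffarelli et al. (2002) and Ambrosio et al. (2004), among others. Arbitrary norms are covered by Champion & De Pascale (2011) and Bianchini & Daneri (2018). Further results concern costs that are convex but not strictly convex (Carlier et al., 2010; Bardelloni & Bianchini, 2014), convex constraints (Jimenez & Santambrogio, 2012), the $L^\infty$ problem (Champion et al., 2008), and bilinear costs of low rank (Dumont et al., 2025). In these works the map is built for one given cost.

On Wiener space, maps exist for the squared Cameron–Martin norm (Feyel & Üstünel, 2004), the Cameron–Martin norm (Cavalletti, 2012) and some Sobolev-type norms (Nolot, 2011). We know of no such theorem for the uniform norm.

**Other related work** On the line, the monotone coupling is optimal for all submodular costs (Cambanis et al., 1976). Theorem 1 is a counterpart in higher dimension, where the map must depend on the plan. Classical purification handles finitely many costs and a finite target (Dvoretzky et al., 1951). Approximating plans by maps (Pratelli, 2007) does not give attainment. Cabrera & Huynh (2026) study maps for a different minimax problem, in which both players choose plans.

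Our proofs use two known ideas. The first is that two branches leaving the same set must collide if neither is compressed too much. It comes from OT on metric measure spaces (Gigli, 2012; Rajala & Sturm, 2014; Cavalletti & Huesmann, 2015; Kell, 2017). The second is to bound compression by approximating the target with finitely many points (Santambrogio, 2009; Champion & De Pascale, 2011). Selecting a plan by a secondary cost is also classical (Ambrosio & Pratelli, 2003). Our step is to carry out these arguments within an order on plans that records all costs at once.

## 3. Monge Maps for an Arbitrary Set of Costs

### 3.1. Problem formulation

**Definition 1.** A continuous cost $c:E\times E\to[0,\infty)$ is *uncrossing* if

$$c(x,y')+c(x',y)\le c(x,y)+c(x',y') \tag{2}$$

whenever

$$(1-t)x+ty=(1-t)x'+ty'\quad\text{for some }t\in(0,1). \tag{3}$$

It is *strict* if (2) is strict whenever, in addition, $y\ne y'$. We denote the convex cone of uncrossing costs by $\mathcal U$. We write $\overline{\mathcal U}$ for the set of pointwise limits of nondecreasing sequences in $\mathcal U$.

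Condition (3) says that $x-x'=s\xi$, where $\xi=y'-y$ and $s=t/(1-t)>0$. On the line, (2) is therefore submodularity. For a $C^2$ cost on $\mathbb R^d\times\mathbb R^d$, the left side of (2) minus the right side equals

$$\int_0^s\!\!\int_0^1\xi^TD^2_{xy}c(x'+a\xi,\,y+b\xi)\,\xi\;db\,da .$$

Hence a nonnegative $C^2$ cost is uncrossing if and only if

$$\xi^TD^2_{xy}c(x,y)\,\xi\le0\quad\text{for all }x,y,\xi. \tag{4}$$

The mixed Hessian may be singular and need not be symmetric.

Now let $c(x,y)=h(y-x)$, with $h\ge0$ convex and continuous. Put $z=y-x$ and $z'=y'-x'$. Under (3),

$$y'-x=tz+(1-t)z',\qquad y-x'=(1-t)z+tz'.$$

So $c\in\mathcal U$, and $c$ is strict if $h$ is strictly convex. Every lsc convex $h:E\to[0,\infty]$ is an increasing limit of nonnegative Lipschitz convex functions, so its cost lies in $\overline{\mathcal U}$.

**Theorem 1.** *Let $\mu$ and $\nu$ be probability measures on $\mathbb R^d$, with $\mu\ll\mathcal L$. For every $\gamma\in\Pi(\mu,\nu)$ there is a Borel map $T$ with $T_\#\mu=\nu$ and*

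$$\int c(x,T(x))\,d\mu(x)\le\int c\,d\gamma\qquad\text{for all }c\in\overline{\mathcal U}.$$

For finite measures on $E\times E$, write $\pi\preceq\gamma$ if they have the same marginals and $\int c\,d\pi\le\int c\,d\gamma$ for all $c\in\mathcal U$. By monotone convergence, the inequality then holds on $\overline{\mathcal U}$. This relation is transitive and is preserved by sums. The set $\{\pi:\pi\preceq\gamma\}$ is convex and weakly compact.

Theorem 1 follows from the next proposition, which we prove in Section 3.3.

**Proposition 1.** *Let $\mu\ll\mathcal L$, and suppose that $\gamma\in\Pi(\mu,\nu)$ is not induced by a map. Then there is $\pi\preceq\gamma$ such that $\int w\,d\pi<\int w\,d\gamma$ for every strict cost $w$ with $\int w\,d\gamma<\infty$.*

*Proof of Theorem 1.* Consider the bounded cost

$$w_0(x,y)=\sum_{i=1}^d(\tanh x_i-\tanh y_i)^2 .$$

For $w_0$, the left side of (2) minus the right side is

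$$2\sum_i(\tanh x_i-\tanh x_i')(\tanh y_i-\tanh y_i').$$

Under (3), every term is nonpositive, and the $i$th term is negative if $y_i\neq y_i'$. So $w_0$ is strict. Minimize $\int w_0\,d\pi$ over $\pi\preceq\gamma$. By Proposition 1 and transitivity, any minimizer is induced by a map. □

**Corollary 1.** *Let $\mu\ll\mathcal L$, and let $\mathcal C$ be any nonempty subset of $\overline{\mathcal U}$.*

1. *Problem (1) has a solution induced by a map.*
2. *Let $w$ be a strict cost that is integrable for some solution of (1). Exactly one solution of (1) minimizes $\int w\,d\gamma$, and it is induced by a map $T$.*
3. *Suppose also that the value of (1) is finite. For each $\varepsilon>0$, the problem with costs $\{c+\varepsilon w:c\in\mathcal C\}$ has a unique solution. It is induced by a map $T^\varepsilon$, and $T^\varepsilon\to T$ in $\mu$-measure as $\varepsilon\to0$.*

*Proof.* Put $F(\pi)=\sup_{c\in\mathcal C}\int c\,d\pi$ and $W(\pi)=\int w\,d\pi$. Both functions are convex, lsc and nondecreasing for $\preceq$. Point 1 follows from Theorem 1.

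In points 2 and 3, the set of minimizers is nonempty and convex. By Proposition 1, all its elements are induced by maps, so it has exactly one element. Call it $\pi^*$ in point 2 and $\pi^\varepsilon$ in point 3. Comparing the two gives

$$W(\pi^\varepsilon)\le W(\pi^*),\qquad F(\pi^\varepsilon)\le F(\pi^*)+\varepsilon W(\pi^*).$$

Every weak limit of $\pi^\varepsilon$ as $\varepsilon\to0$ therefore equals $\pi^*$. When plans induced by maps from $\mu$ converge weakly to a plan induced by a map, the maps converge in measure (Ambrosio et al., 2008, Lemma 5.4.1). □

### 3.2. Choice of $\mathcal C$

#### 3.2.1. Mahalanobis costs

**Corollary 2.** *Let $\mu\ll\mathcal L$ and $\nu$ have finite second moments.*

1. *For every $\gamma\in\Pi$, there is $\pi\in\Pi$ induced by a map such that $\mathbf V_\gamma-\mathbf V_\pi$ is positive semidefinite.*
2. *For $1\le q<\infty$, the problem $\min_\gamma\|\mathbf V_\gamma\|_q$ has a unique solution, and it is induced by a map.*
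3. *For $q=\infty$, and for the subspace robust problem with any $k$, there is a unique solution of least trace, and it is induced by a map.*

*Proof.* For point 1, apply Theorem 1 to the costs $\langle v,y-x\rangle^2$, $v\in\mathbb R^d$. Point 3 is Corollary 1 with $w=|y-x|^2$.

For point 2, suppose that a solution $\gamma$ is not induced by a map. Proposition 1 gives $\pi$ such that $\mathbf V_\gamma-\mathbf V_\pi$ is positive semidefinite with positive trace. Each ordered eigenvalue of $\mathbf V_\pi$ is then at most the corresponding eigenvalue of $\mathbf V_\gamma$, and at least one is smaller. This contradicts optimality. Uniqueness follows by convexity. □

No assumption is made on the rank of the worst matrix.

#### 3.2.2. Norms, constraints and nonlinear features

The set $\mathcal C$ may contain arbitrary norms, seminorms and indicators of closed convex sets, and it may be infinite. In particular, if $y-x$ lies in a closed convex set $\gamma$-almost everywhere, then so does $T(x)-x$. Theorem 1 thus gives optimal maps for every nonnegative lsc convex cost, with or without convex constraints, and for the $L^\infty$ problem with any norm.

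Translation invariance is not required. Let $f=\mathrm{id}+g$, where $g$ is $2^{-1/2}$-Lipschitz, and let $c(x,y)=|f(x)-f(y)|^2$. Under (3), both $f(x)-f(x')$ and $f(y')-f(y)$ make an angle of at most $\pi/4$ with $\xi$. Their inner product is nonnegative, which is (2). Corollary 1 therefore covers an adversary who chooses among all such residual feature maps. This is a restricted version of the learned costs of Genevay et al. (2018).

### 3.3. Proof strategy: making two branches collide

If a plan splits mass, we extract two branches that leave the same set. We replace each by a better branch whose density remains controlled for a short time. The two new branches must collide, and exchanging their destinations improves every strict cost.

The first lemma is the exchange. It holds on any separable Banach space.

**Lemma 1.** *Let $\beta^1,\beta^2$ be compactly supported finite measures on $E\times E$ with mutually singular second marginals. Suppose that $\beta^1_t$ and $\beta^2_t$ are not mutually singular for some $t\in(0,1)$. Then there is $\tilde\beta\preceq\beta^1+\beta^2$ that has a strictly smaller integral for every strict cost.*

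*Proof.* Let $\sigma=\beta^1_t\wedge\beta^2_t$, which is nonzero. Let $\beta^i(\cdot\mid p)$ be the conditional law of $(x,y)$ under $\beta^i$, given $(1-t)x+ty=p$. Define a measure on quadruples $(x,y,x',y')$ by

$$\Lambda=\int\beta^1(\cdot\mid p)\otimes\beta^2(\cdot\mid p)\,d\sigma(p).$$

Then $(x,y)_\#\Lambda\le\beta^1$ and $(x',y')_\#\Lambda\le\beta^2$. Moreover, (3) holds and $y\ne y'$, $\Lambda$-almost everywhere. The measure

$$\tilde\beta=\beta^1+\beta^2-(x,y)_\#\Lambda-(x',y')_\#\Lambda+(x,y')_\#\Lambda+(x',y)_\#\Lambda$$

is nonnegative and has the same marginals as $\beta^1+\beta^2$. Integrating (2) against $\Lambda$ proves the claim. □

The second lemma controls compression, with a bound that involves no cost.

**Lemma 2.** *Let $\alpha$ be a compactly supported finite measure on $\mathbb R^d\times\mathbb R^d$ with $\alpha_0\le\mathcal L$. There is $\beta\preceq\alpha$ such that*

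$$\beta_t\le(1-t)^{-d}\mathcal L\qquad\text{for all }t\in(0,1). \tag{5}$$

*Proof.* Suppose first that $\alpha_1$ is supported on distinct points $y_1,\dots,y_N$. Let $\beta$ minimize $\int w_0\,d\beta$ over $\beta\preceq\alpha$. Let $\beta^j$ be its restriction to $\mathbb R^d\times\{y_j\}$.

The measure $\beta^j_t$ is the image of $\beta^j_0\le\mathcal L$ under $x\mapsto(1-t)x+ty_j$. Hence $\beta_t^j\le(1-t)^{-d}\mathcal L$. For fixed $t$, the measures $\beta^j_t$ are pairwise singular. Otherwise Lemma 1, applied to two of the $\beta^j$, would contradict minimality. Their sum therefore satisfies (5).

In general, choose Borel maps $q_n:\operatorname{supp}\alpha_1\to\operatorname{supp}\alpha_1$ with finite range and $|q_n(y)-y|\le1/n$. Let $\alpha^n$ be the image of $\alpha$ under $(x,y)\mapsto(x,q_n(y))$. The first case gives $\beta^n\preceq\alpha^n$ satisfying (5).

All these measures are supported in the compact set $\operatorname{supp}\alpha_0\times\operatorname{supp}\alpha_1$. We have $\alpha^n\to\alpha$ weakly, and a subsequence of $\beta^n$ converges weakly to some $\beta$. The marginals and the integrals of all continuous costs pass to the limit, so $\beta\preceq\alpha$. Testing against nonnegative continuous functions with compact support shows that (5) passes to the limit too. □

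The third lemma extracts the branches. Here $\mathfrak m$ is either $\mathcal L$ on $\mathbb R^d$ or a probability measure on $E$.

**Lemma 3.** *Let $\mu\ll\mathfrak m$, and suppose that $\gamma\in\Pi(\mu,\nu)$ is not induced by a map. There exist $\varepsilon>0$, a compact set $A$ with $0<\mathfrak m(A)<\infty$, disjoint compact sets $B_1,B_2$, and measures $\alpha^i$ on $A\times B_i$ such that*

$$\alpha_0^1=\alpha_0^2=\mathfrak m|_A,\qquad\varepsilon(\alpha^1+\alpha^2)\le\gamma .$$

*If $\nu\ll\mathfrak m$, we may also require that $\alpha^1_1$ and $\alpha^2_1$ have bounded densities with respect to $\mathfrak m$.*

*Proof.* The topology has a countable base. So there are disjoint open sets $U_1,U_2$ such that $\gamma_x(U_1)\gamma_x(U_2)>0$ on a set of positive $\mu$-measure.

Exhaust each $U_i$, up to a $\nu$-null set, by an increasing sequence of compact sets. If $\nu\ll\mathfrak m$, choose these sets so that $d\nu/d\mathfrak m$ is bounded on each. We obtain compact sets $B_i\subset U_i$ such that $\gamma_x(B_1)\gamma_x(B_2)>0$ on a set of positive $\mu$-measure.

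There are then $\eta>0$ and a compact set $A$ of positive $\mu$-measure on which $\gamma_x(B_1)$, $\gamma_x(B_2)$ and $d\mu/d\mathfrak m$ are all at least $\eta$. Set

$$\alpha^i(dx,dy)=\mathfrak m|_A(dx)\,\frac{\gamma_x|_{B_i}(dy)}{\gamma_x(B_i)},\qquad\varepsilon=\eta^2 .$$

Then $\varepsilon\alpha^i\le\gamma|_{A\times B_i}$, which gives all the assertions. □

*Proof of Proposition 1.* Apply Lemma 3 with $\mathfrak m=\mathcal L$. Lemma 2 gives $\beta^i\preceq\alpha^i$ satisfying (5).

Let $D$ bound $|y-x|$ on $A\times(B_1\cup B_2)$, and let $A^t$ be the closed $tD$-neighborhood of $A$. Each $\beta^i_t$ has mass $\mathcal L(A)$ and is supported in $A^t$. If the two were mutually singular, (5) would give

$$2\mathcal L(A)\le(1-t)^{-d}\mathcal L(A^t).$$

Since $A$ is compact, the right side tends to $\mathcal L(A)>0$ as $t\to0$. So $\beta^1_t$ and $\beta^2_t$ are not mutually singular for small $t$.

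Their second marginals lie in the disjoint sets $B_1$ and $B_2$. Let $\tilde\beta$ be given by Lemma 1, and put

$$\pi=\gamma-\varepsilon(\alpha^1+\alpha^2)+\varepsilon\tilde\beta .$$

This is a plan with $\pi\preceq\gamma$. For each strict $w$, we have

$$\int w\,d\tilde\beta<\int w\,d(\beta^1+\beta^2)\le\int w\,d(\alpha^1+\alpha^2)<\infty .$$

The proposition follows. □

The proof uses no dual potentials and no disintegration of Lebesgue measure along transport rays.

### 3.4. The class of costs cannot be enlarged

**Theorem 2.** *Let $c\ge0$ be a $C^2$ cost on $\mathbb R^d\times\mathbb R^d$ that is not uncrossing. There exist a smooth uniformly convex $h\ge0$ and compactly supported absolutely continuous probability measures $\mu,\nu$ with the following property. The cost $c(x,y)+h(y-x)$ has a unique optimal plan $\gamma$, and $\gamma$ is not induced by a map. In particular, no map does at least as well as $\gamma$ for both $c$ and $h(y-x)$.*

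*Proof.* Since (4) fails, there are $x_0,y_1,y_2$ such that

$$\eta=y_2-y_1,\qquad v=\nabla_xc(x_0,y_2)-\nabla_xc(x_0,y_1)$$

satisfy $\langle v,\eta\rangle>0$. The matrix

$$\mathbf M=\frac{vv^T}{\langle v,\eta\rangle}+\mathbf I-\frac{\eta\eta^T}{|\eta|^2}$$

is positive definite and satisfies $\mathbf M\eta=v$.

Let $z_i=y_i-x_0$. Choose a smooth, compactly supported $\varphi\ge0$ that equals $\frac12|z-z_i|^2$ near $z_i$, for $i=1,2$. Put

$$h(z)=\tfrac12z^T\mathbf Mz+\varepsilon\varphi(z),\qquad k(x,y)=c(x,y)+h(y-x).$$

For small $\varepsilon>0$, the function $h$ is uniformly convex. The two vectors $\nabla_xk(x_0,y_i)$ are equal, and we call their value $p$. We can also choose $\varepsilon$ so that both matrices

$$D^2_{xy}k(x_0,y_i)=D^2_{xy}c(x_0,y_i)-\mathbf M-\varepsilon\mathbf I$$

are invertible.

Take disjoint compact neighborhoods $U_i$ of $y_i$, and set $u(x)=\frac K2|x-x_0|^2-\langle p,x\rangle$. For large $K$, the function $k(\cdot,y)+u$ has a positive definite Hessian on the unit ball around $x_0$, for all $y\in U_1\cup U_2$.

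The equation $\nabla_xk(x,y)+\nabla u(x)=0$ holds at $(x_0,y_i)$. By the implicit function theorem, it has $C^1$ solutions $y=T_i(x)\in U_i$ on a small closed ball $B$ around $x_0$. Their derivatives are invertible.

Let $\mu$ be uniform on $B$, and let $\gamma=\frac12\sum_{i=1}^2(\mathrm{id},T_i)_\#\mu$. Its second marginal $\nu$ is absolutely continuous, and $\gamma$ is not induced by a map.

For $y\in U_1\cup U_2$, let $S(y)$ be the unique minimizer of $k(\cdot,y)+u$ on $B$, and let $\psi(y)$ be the minimum. Then $S(T_i(x))=x$. Every $\pi\in\Pi(\mu,\nu)$ satisfies

$$\int k\,d\pi\ge\int\psi\,d\nu-\int u\,d\mu,$$

with equality exactly when $x=S(y)$ holds $\pi$-almost everywhere. This forces $\pi=(S,\mathrm{id})_\#\nu=\gamma$. □

Thus, for a nonnegative $C^2$ cost, condition (4) is necessary and sufficient for optimal maps to exist after adding any convex cost, for all absolutely continuous sources.

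### 3.5. Towards infinite dimension

The factor $(1-t)^{-d}$ in Lemma 2 has no useful limit as $d\to\infty$. For convex costs, we can use entropy instead.

A probability measure $\mathfrak m$ on $E$ is *log-concave* if each of its finite-dimensional continuous linear images has a log-concave density on an affine subspace (Borell, 1974). All Gaussian measures are log-concave. Write $\mathrm H(\rho)=\int f\log f\,d\mathfrak m$ if $\rho=f\mathfrak m$ is a probability measure, and $\mathrm H(\rho)=\infty$ if $\rho\not\ll\mathfrak m$.

**Theorem 3.** *Let $\mathfrak m$ be a log-concave probability measure on a separable Banach space $E$, and let $\mu,\nu\ll\mathfrak m$. Let $\gamma\in\Pi(\mu,\nu)$ satisfy $\int\|y-x\|\,d\gamma<\infty$. There is a Borel map $T$, injective on a set of full $\mu$-measure, such that $T_\#\mu=\nu$ and*

$$\int h(T(x)-x)\,d\mu(x)\le\int h(y-x)\,d\gamma\qquad\text{for all lsc convex }h:E\to[0,\infty].$$

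*If $\mathrm H(\mu)$ and $\mathrm H(\nu)$ are finite, this map also satisfies*

$$\mathrm H\big(((1-t)\,\mathrm{id}+tT)_\#\mu\big)\le(1-t)\mathrm H(\mu)+t\mathrm H(\nu),\qquad t\in[0,1]. \tag{6}$$

Consequently, if $\mu$ and $\nu$ also have finite first moments, problem (1) has a Monge solution for every nonempty set of nonnegative lsc convex costs. A special case is $E=C([0,1])$ with Wiener measure and the cost $\|y-x\|_\infty$.

Fix a sequence $(\ell_k)$ that is weak-$*$ dense in the unit ball of $E^*$, and put $P_k=(\ell_1,\dots,\ell_k)$. We use three standard facts about relative entropy (Ambrosio et al., 2008, Section 9.4):

- It is weakly lsc.
- It does not increase when both measures are pushed forward by the same map.
- $\mathrm H(\rho)$ is the supremum over $k$ of the entropy of $(P_k)_\#\rho$ relative to $(P_k)_\#\mathfrak m$.

Write $\pi\preceq_{\rm cx}\gamma$ for the relation $\preceq$ tested only on the costs $h(y-x)$ with $h\ge0$ convex and Lipschitz. As before, it extends to all nonnegative lsc convex $h$.

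The next lemma is displacement convexity for a smooth convex cost (McCann, 1997; Agueh, 2005). We include the argument for completeness.

**Lemma 4.** *Suppose that $E=\mathbb R^k$ and $\mathfrak m=e^{-V}\mathcal L$, with $V$ convex and possibly infinite. Let $g$ be smooth and uniformly convex. Let $\theta$ be an optimal plan for $g(y-x)$ between two compactly supported probability measures of finite entropy. Then $\mathrm H(\theta_t)\le(1-t)\mathrm H(\theta_0)+t\mathrm H(\theta_1)$.*

*Proof.* By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a continuous $\chi$ such that, for $\theta$-almost every $(x,y)$, the point $y$ attains

$$\psi(x)=\max_{y\in\operatorname{supp}\theta_1}\{\chi(y)-g(y-x)\}.$$

The function $\psi$ is locally semiconvex, so it is twice differentiable almost everywhere by Alexandrov's theorem. For such a pair, $\psi+g(y-\cdot)$ is minimal at $x$. Therefore

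$$y=T(x):=x+(\nabla g)^{-1}(\nabla\psi(x)),$$

and $D^2\psi(x)+\mathbf G$ is positive semidefinite, where $\mathbf G=D^2g(y-x)$. The approximate derivative $DT=\mathbf G^{-1}(D^2\psi+\mathbf G)$ thus has real nonnegative eigenvalues.

Put $T_t=(1-t)\mathrm{id}+tT$. Two pairs attaining the maximum satisfy the reverse of (2) for $g(y-x)$. Since $g$ is strictly convex, $T_t$ is injective on a set of full measure for $0<t<1$. The same holds for $t=1$, because the argument above also applies with the marginals exchanged.

We use the area formula in the following form (Ambrosio et al., 2008, Lemma 5.5.3). An almost everywhere injective and approximately differentiable map sends a density to a density exactly when its Jacobian is almost everywhere nonzero, and it then divides the density by the absolute Jacobian. It follows that $\theta_t$ has a Lebesgue density $f_t$, with

$$f_t(T_t(x))\det DT_t(x)=f_0(x),\qquad 0<t\le1 .$$

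Concavity of the logarithm, applied to each eigenvalue, gives $\log\det DT_t\ge t\log\det DT$. Together with the convexity of $V$, this shows that $u_t=f_te^V$ satisfies

$$\log u_t(T_t(x))\le(1-t)\log u_0(x)+t\log u_1(T(x)).$$

Integrate against $\theta_0$. □

We can now replace Lemma 2.

**Lemma 5.** *Let $\alpha$ be a compactly supported probability measure on $E\times E$ whose marginals have finite entropy. There is $\beta\preceq_{\rm cx}\alpha$ such that*

$$\mathrm H(\beta_t)\le(1-t)\mathrm H(\alpha_0)+t\mathrm H(\alpha_1)\qquad\text{for all }t\in[0,1]. \tag{7}$$

*Proof.* Let $h_1,h_2,\dots$ enumerate the functions

$$z\mapsto\frac1N\log\sum_{j=1}^J\exp\big(N(a_j\ell_{k_j}(z)+b_j)\big),$$

where $N,J,k_j$ are positive integers and $a_j,b_j$ are rational. On any compact set, these functions uniformly approximate every Lipschitz convex function. Indeed, such a function is approximated by a finite maximum of supporting affine functions, and bounded weak-$*$ convergent sequences converge uniformly on compact sets.

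For each $n$, choose $k(n)\ge n$ such that $h_i=g_i\circ P$ for $i\le n$, where $P=P_{k(n)}$ and $g_i$ is smooth and convex. Let $\beta^n$ minimize

$$\Phi_n(\beta)=\varepsilon_n\int|P(y-x)|^2d\beta+\sum_{i\le n}\Big(\int h_i(y-x)\,d(\beta-\alpha)\Big)_+^2$$

over $\Pi(\alpha_0,\alpha_1)$. Here $\varepsilon_n>0$ is chosen so that $\Phi_n(\alpha)\le1/n$.

Differentiate $\Phi_n$ along segments starting at $\beta^n$. This shows that $\beta^n$ is optimal for the cost $g(Py-Px)$, where

$$g=\varepsilon_n|\cdot|^2+\sum_{i\le n}\lambda_ig_i$$

for some $\lambda_i\ge0$. Every coupling of $P_\#\alpha_0$ and $P_\#\alpha_1$ lifts to a coupling of $\alpha_0$ and $\alpha_1$ by disintegration. Hence $(P,P)_\#\beta^n$ is optimal for $g(y-x)$.

Apply Lemma 4 on the affine subspace where $P_\#\mathfrak m$ has its density. Since projection decreases entropy, the entropy of $(P_j)_\#\beta^n_t$ relative to $(P_j)_\#\mathfrak m$ is at most the right side of (7), for every $j\le n$.

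Let $\beta$ be a weak limit of a subsequence of $\beta^n$. Lower semicontinuity, followed by the supremum over $j$, gives (7). Finally, $\Phi_n(\beta^n)\le1/n$ implies $\int h_i(y-x)\,d(\beta-\alpha)\le0$ for all $i$. By the approximation above, $\beta\preceq_{\rm cx}\alpha$. □

*Proof of Theorem 3.* The function

$$w(z)=\sum_k2^{-k}\sqrt{1+\ell_k(z)^2}$$

is Lipschitz, even and strictly convex. Let $\pi$ minimize $\int w(y-x)\,d\pi$ over the compact convex set $\{\pi:\pi\preceq_{\rm cx}\gamma\}$. The minimum is finite.

Suppose that $\pi$ is not induced by a map. Apply Lemma 3 to $\pi$, and normalize the two branches to be probability measures $\alpha^1,\alpha^2$. They have the same first marginal $\rho$, and all their marginals have finite entropy. Let $\beta^1,\beta^2$ be given by Lemma 5.

If $\beta_t^1$ and $\beta_t^2$ were mutually singular for all $t\in(0,1)$, we would have

$$\mathrm H\Big(\frac{\beta^1_t+\beta^2_t}2\Big)=\frac{\mathrm H(\beta_t^1)+\mathrm H(\beta^2_t)}2-\log2\le\mathrm H(\rho)+O(t)-\log2 .$$

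The measure on the left converges weakly to $\rho$ as $t\to0$. This contradicts lower semicontinuity, so Lemma 1 applies for some $t$. As in the proof of Proposition 1, we obtain a plan that is $\preceq_{\rm cx}\pi$ and has a smaller integral of $w$. This is impossible.

Every minimizer is therefore induced by a map. By convexity, the minimizer $\pi=(\mathrm{id},T)_\#\mu$ is unique. Exchanging $x$ and $y$ shows that it is also induced by a map from $\nu$, so $T$ is injective on a set of full measure.

It remains to prove (6). Let $\pi^n$ be the restrictions of $\pi$ to an increasing sequence of compact sets, with masses $m_n\to1$. Apply Lemma 5 to $\pi^n/m_n$, and call the result $\beta$. Then

$$\pi-\pi^n+m_n\beta\preceq_{\rm cx}\pi ,$$

so uniqueness gives $\beta=\pi^n/m_n$. Thus $\pi^n/m_n$ satisfies (7).

The marginal densities of $\pi^n$ increase to those of $\mu$ and $\nu$. By dominated convergence, the entropies of the normalized marginals converge to $\mathrm H(\mu)$ and $\mathrm H(\nu)$. Lower semicontinuity on the left side of (7) gives (6). □

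## 4. Examples

### 4.1. The worst cost does not determine the map

Let $\mu$ be uniform on $[0,1]\times[0,4]$, and let $\nu$ be its translate by $(2,0)$. Consider $\min_\gamma\|\mathbf V_\gamma\|_\infty$. Every plan has $(\mathbf V_\gamma)_{11}\ge4$. The translation attains the value $4$, and $(y_1-x_1)^2$ is a worst cost.

The map $x\mapsto(x_1+2,\,4-x_2)$ is optimal for this cost. Its displacement matrix is $\operatorname{diag}(4,16/3)$, so it does not solve the minimax problem.

On the other hand, take $y_1=x_1+2$ and draw $y_2$ independently of $x$. This plan has matrix $\operatorname{diag}(4,8/3)$. It solves the minimax problem and is not induced by a map. The selection in point 3 of Corollary 2 is therefore needed.

### 4.2. A source of full dimension is not enough

Brenier's theorem holds for sources that vanish on sets of Hausdorff dimension at most $d-1$. Theorem 1 does not. The following example is in the spirit of those of Ambrosio & Pratelli (2003).

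Let $b_1,b_2,\dots$ be independent fair bits, and let $\mu$ be the law of

$$\Big(\sum_kb_k2^{-k},\ \sum_kb_{k^2}2^{-k}\Big).$$

A dyadic square of side $2^{-n}$ prescribes at least $2n-\sqrt n$ bits. Hence $\mu$ vanishes on every set of Hausdorff dimension less than $2$.

Let $\nu$ be uniform on the unit square, and use the Mahalanobis cost $(y_1-x_1)^2$. The optimal value is zero. Under $\mu$, the coordinate $x_2$ is almost surely a function of $x_1$. An optimal map would therefore concentrate $\nu$ on the graph of a function of $y_1$, which is impossible.

### 4.3. In infinite dimension, the target cannot be arbitrary

Let $E=\ell^2$, and let $\mu=\mathfrak m$ be the law of $X=(G_k/k)_k$, where the $G_k$ are independent standard Gaussians. Let $a=(1/k)_k$, and let $\nu$ be the law of $X\pm a$ with an independent fair sign. Use the Mahalanobis cost $\operatorname{dist}(y-x,\mathbb Ra)^2$, whose optimal value is zero.

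The functional

$$\vartheta(x)=\lim_{N\to\infty}\frac1N\sum_{k\le N}kx_k$$

is linear on the Borel subspace where it is defined. It vanishes $\mu$-almost everywhere, and $\vartheta(a)=1$. Every optimal plan thus satisfies $x=y-\vartheta(y)a$. The only optimal plan is the law of $(X,X\pm a)$, and it splits mass. So the assumption $\nu\ll\mathfrak m$ cannot be dropped from Theorem 3.

## 5. Conclusion

For an absolutely continuous source on $\mathbb R^d$, every transport plan is dominated by one map for all uncrossing costs. Minimax OT over any set of these costs therefore has a Monge solution, even when the worst cost is degenerate. Among $C^2$ costs, no larger class containing the convex costs has this property. For convex costs, the result extends to separable Banach spaces when the displacement is integrable and both marginals have densities with respect to a log-concave measure.

Our results are qualitative. They give neither regularity of the map nor rates for estimating it from samples, and they do not apply to an empirical source measure. Finding conditions on the marginals and on $\mathcal C$ that yield such rates is a natural next step.
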